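# Stability of Physics-Informed Neural Networks for Cancer–Bacterial Therapy: Sharp Error Bounds and False Solutions via the Michaelis–Menten Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkane and Lassounon approximate a five-species reaction–diffusion model of bacterial cancer therapy by physics-informed neural networks (PINNs) and bound the error by the residual loss. Their proof needs the predicted oxygen to be nonnegative. The method does not enforce this, and the bacterial growth rate has a pole at a negative oxygen level. We determine what the continuous loss controls without the sign condition. We work on a cube of dimension $d\le3$, with positive parameters and nonnegative Lipschitz data containing tumor and bacteria.

Consider tanh networks of unrestricted width with loss at most $\varepsilon$, weight $\lambda\ge1$ on the initial and boundary terms, and bacterial output bounded by $M$. Let $\Psi=\varepsilon/\lambda+\Phi$, where $\Phi$ equals $0$, $e^{-(\kappa_*+o(1))/\varepsilon}$ and $\varepsilon^3$ for $d=1,2,3$, with an explicit constant $\kappa_*$. For large $M$ and small $\varepsilon+M\Psi$, the worst $L^\infty(0,\tau;L^2)$ error has order $\sqrt\varepsilon+M\sqrt\Psi$, and the worst tumor error has order $\sqrt\varepsilon+M\Psi$.

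For $d=2,3$ and no amplitude bound, networks with vanishing loss can approach any bounded nonnegative bacterial density and can predict a false cure. In these dimensions the gradient error can diverge even for uniformly bounded networks, so the original stability estimate is false as stated. These results concern the loss. We do not claim that training produces such networks.

## 1. Introduction

### 1.1. Background and Motivation

A PINN [13] is trained to make the residuals of a differential equation small. Its error analysis has three parts: some network has small residuals, the sampled residuals are close to their integrals, and small integrated residuals imply a small error. The last part, stability, allows a loss value to be read as evidence of accuracy.

Farkane and Lassounon [5] follow this scheme for a model of bacterial cancer therapy. Their Theorem 5.1 asserts that the error $\mathbf e$ and the continuous loss $\mathcal E$ of any network satisfy
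$$\sup_t\|\mathbf e(t)\|_{L^2}^2+d_0\int_0^\tau\|\nabla \mathbf e\|_{L^2}^2\,dt\le \mathcal C\,\mathcal E. \tag{1}$$
Here $d_0$ is the least diffusion coefficient, and $\mathcal C$ depends on the network only through a bound on its outputs. They derive their convergence rate from (1). We ask how much of (1) is true and how far the dependence on the output bound can be improved.

### 1.2. Biological Context of the Pole

The therapeutic bacteria prefer hypoxic tissue. The model expresses this through the growth rate $\rho_BK_H/(K_H+O)$, where $O$ is the oxygen concentration. This rate is bounded for $O\ge0$.

A network with a linear output layer can, however, approach the value $-K_H$. The Lipschitz bound behind (1), [5, Lemma 5.1], uses $\hat O\ge0$, although a later remark in [5] observes that networks need not be nonnegative. We show that a network can dig a narrow *oxygen well* at almost no cost, and that the bacterial equation itself then creates a macroscopic dose inside the well.

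### 1.3. Existing Stability Results

Stability estimates for PINNs were developed by Mishra and Molinaro [9] and are surveyed in [3]. The closest negative result is due to Wang, Li, He and Wang [14]. They exhibit a Hamilton–Jacobi–Bellman equation whose $L^p$ loss is unstable for $1\le p\le d/4$. For the squared loss, their example requires $d\ge8$.

Lee [8] finds the sharp dependence of several stability constants on equation parameters or on the final time. Doumèche, Biau and Boyer [4] and Langer [7] study networks that fit the collocation points but have large error. Our examples have small *continuous* loss for one fixed equation and time horizon. To our knowledge, the mechanism and the sharp dependence on the amplitude are new.

Several of our tools adapt classical ideas. The splitting of a potential into near and far parts follows Hedberg [15]. The planar wells are parabolic versions of the concentrating functions of Moser [10] and Adams [1], and corners enter the constant as they do in Chang and Yang [2]. The quantity $\Psi$ plays the role of a parabolic capacity in the sense of Pierre [11]. Error functionals with a state-dependent cutoff appear in Fischer [6].

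### 1.4. Contributions

Under the assumptions (H) below, we prove four results.

1. **Stability without a sign condition.** Theorem 3.1 bounds the error of every approximation with $\varepsilon+M\Psi$ small, even if it reaches the pole.
2. **Matching lower bounds.** Theorem 4.1 shows that these bounds are optimal simultaneously in $\varepsilon$, $\lambda$ and large $M$. For $d=1,3$ they match up to constants. For $d=2$ the constant in the exponent is exact.
3. **False solutions.** For $d=2,3$ and unrestricted amplitude, a vanishing loss does not enforce the bacterial equation in the limit, whatever the weight $\lambda$ (Theorem 5.1).
4. **Failure of the gradient estimate.** For $d=2,3$, inequality (1) fails even for uniformly bounded networks (Proposition 5.1).

Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds, Section 5 the false solutions, and Section 6 the limitations.

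## 2. Mathematical Model and PINN Approximation

### 2.1. The Reaction–Diffusion System

Write $\mathcal P_\varphi=\partial_t-D_\varphi\Delta$, $K=K_H$ and $V(s)=\rho_BK/(K+s)$. The tumor, bacteria, oxygen, cytokines and signal, $\mathbf U=(T,B,O,I,S)$, satisfy
$$\begin{aligned}
\mathcal P_TT&=\rho_TT(1-T/c_T)-\delta_TT-\alpha_SST,\\
\mathcal P_BB&=(V(O)-\delta_B-\beta_II)B,\\
\mathcal P_OO&=-\gamma_TTO+\gamma_{vas}(O_{vas}-O),\\
\mathcal P_II&=\beta_TT-\delta_II,\\
\mathcal P_SS&=\beta_BB-\delta_SS
\end{aligned}\tag{2}$$
in $Q=(0,\tau)\times\Omega$, with $\partial_n\mathbf U=0$ on $\Sigma=(0,\tau)\times\partial\Omega$ and $\mathbf U(0)=\mathbf U_0$. We denote the right-hand sides by $F_\varphi(\mathbf U)$.

**General assumptions (H).** *The domain is $\Omega=(0,L)^d$ with $d\in\{1,2,3\}$. All parameters are positive. The initial data are nonnegative and Lipschitz, with $T_0\not\equiv0$ and $B_0\not\equiv0$.*

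These assumptions hold throughout and cover the simulations of [5]. Constants $c,C>0$ may depend on these data, on $\tau$, and on the number $\kappa$ introduced below. They never depend on $\varepsilon$, $M$ or $\lambda$.

We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. The space $H^{2,1}=L^2(0,\tau;H^2)\cap H^1(0,\tau;L^2)$ embeds in $C([0,\tau];L^2)$.

Let $\Gamma(t,x)=(4\pi Dt)^{-d/2}e^{-|x|^2/4Dt}$, where $D$ is the diffusion coefficient of the species under discussion. The Neumann semigroup $P_t$ has kernel $G(t,x,y)=\sum_g\Gamma(t,x-gy)$. The sum runs over the group generated by reflections in the faces of $\Omega$. For bounded $t$,
$$\Gamma(t,x-y)\le G(t,x,y)\le Ct^{-d/2},\qquad \|P_t\|_{L^p\to L^q}\le Ct^{-\frac d2(\frac1p-\frac1q)}\quad(p\le q). \tag{3}$$

We also use the following standard fact, obtained by reflection from linear parabolic theory [16].

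**(R)** *A solution of the Neumann heat equation with bounded source and Lipschitz initial datum belongs to $H^{2,1}$. Its gradient and a Hölder norm on $\overline Q$ are bounded in terms of those data.*

System (2) preserves nonnegativity. The maximum principle bounds $T$, $O$ and $I$, and then $B$ and $S$. Thus $\mathbf U$ exists on $[0,\tau]$, is unique, and has the regularity in (R).

### 2.2. Loss Functional and Worst-Case Errors

For $\hat{\mathbf U}\in\mathcal X:=(H^{2,1}\cap L^\infty(Q))^5$, put $\mathbf e=\hat{\mathbf U}-\mathbf U$ and $\mathcal R_\varphi=\mathcal P_\varphi\hat\varphi-F_\varphi(\hat{\mathbf U})$. The continuous loss of [5, Section 5.1], with weight $\lambda\ge1$, is
$$\mathcal E_\lambda(\hat{\mathbf U})=\sum_\varphi\|\mathcal R_\varphi\|_Q^2+\lambda\Big(\|\hat{\mathbf U}(0)-\mathbf U_0\|_2^2+\|\partial_n\hat{\mathbf U}\|_{L^2(\Sigma)}^2\Big).$$
It is $+\infty$ if $\mathcal R_B$ does not define an element of $L^2(Q)$.

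A *network* has tanh activation, a fixed positive number of hidden layers, arbitrary width and a linear output layer. Define
$$\omega=\sup\ \sup_t\|\mathbf e(t)\|_2,\qquad \omega_T=\sup\ \sup_t\|e_T(t)\|_2,$$
where the outer suprema run over networks with $\mathcal E_\lambda\le\varepsilon$ and $|\hat B|\le M$ on $Q$. Both errors are governed by
$$\Psi_\kappa=\frac\varepsilon\lambda+\begin{cases}0,&d=1,\\ e^{-\kappa/\varepsilon},&d=2,\\ \varepsilon^3,&d=3.\end{cases}$$

For $d=2$, let $\nu(x)$ be $1$ in $\Omega$, $2$ on the open sides and $4$ at the corners. The critical value of $\kappa$ is
$$\kappa_*=8\pi D_O\min_{(t,x)\in\overline Q}\frac{(K+O(t,x))^2}{\nu(x)}.$$
Conditions on $\kappa$ are void when $d\ne2$.

**Lemma 2.1 (Realization by networks).** *Let $\hat{\mathbf U}\in\mathcal X$ satisfy $\operatorname{ess\,inf}\hat O>-K$. There are networks $\hat{\mathbf U}_k\to\hat{\mathbf U}$ in $H^{2,1}$ such that $\mathcal E_\lambda(\hat{\mathbf U}_k)\to\mathcal E_\lambda(\hat{\mathbf U})$ and $\limsup_k\|\hat\varphi_k\|_{L^\infty(Q)}\le\|\hat\varphi\|_{L^\infty(Q)}$ for each component.*

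*Proof.* Dilate about the center of $Q$ and mollify. This gives smooth approximations in $H^{2,1}$ with values in the closed convex hull of the essential range of $\hat{\mathbf U}$.

Networks with one tanh layer approximate smooth functions in $C^2$ on compact sets [12, Theorem 4.1]. Further layers can be inserted because $h^{-1}\tanh(hs)\to s$ in $C^2_{\rm loc}$ as $h\to0$.

The loss converges because $F$ is Lipschitz near that convex hull and the initial and normal traces are continuous on $H^{2,1}$. ∎

## 3. Conditional Stability Without a Sign Condition

In this section $0<\kappa<\kappa_*$, $\Psi=\Psi_\kappa$, and $\hat{\mathbf U}\in\mathcal X$ has $\mathcal E_\lambda(\hat{\mathbf U})\le\varepsilon$. Set
$$X(t)=\|e_T(t)\|_2+\|e_O(t)\|_2+\|e_I(t)\|_2+\|e_S(t)\|_2.$$

### 3.1. Splitting of the Oxygen Error

The oxygen error consists of a part too shallow to reach the pole and a part of very small energy.

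**Lemma 3.1.** *There are $\theta,\delta>0$ with the following property. If $\varepsilon$ is small and $X\le\theta$ on $[0,t_1]$, then there are $z,z_I\in H^{2,1}\cap L^\infty$ on $(0,t_1)\times\Omega$ such that*
$$|e_O-z|\le K+O-3\delta,\qquad |e_I-z_I|\le C, \tag{4}$$
$$\sup_{t\le t_1}\big(\|z\|_2^2+\|z_I\|_2^2\big)+\int_0^{t_1}\big(\|z\|_{H^1}^2+\|\partial_tz\|_{(H^1)'}^2\big)dt\le C\Psi. \tag{5}$$

*Proof.* **Step 1 — The smoothed residual.** Let $h=0$, $e^{-\kappa/\varepsilon}$ or $C_1\varepsilon^2$ for $d=1,2,3$ respectively, with $C_1$ to be chosen. Put
$$v_0(t)=\int_0^tP_{t-s+h}\mathcal R_O(s)\,ds.$$
By Cauchy–Schwarz and the semigroup property,
$$|v_0(t,x)|^2\le\varepsilon\int_h^{\tau+h}G(2s,x,x)\,ds. \tag{6}$$
The right side is at most $C\varepsilon$ for $d=1$ and at most $CC_1^{-1/2}$ for $d=3$.

For $d=2$, fix $\kappa'\in(\kappa,\kappa_*)$. Exactly $\nu(\bar x)$ elements of the reflection group fix $\bar x$. Hence each $(\bar t,\bar x)\in\overline Q$ has a neighborhood on which, for bounded $s$,
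$$G(2s,x,x)\le\frac{\nu(\bar x)}{8\pi D_Os}+C\le\frac{(K+O(t,x))^2}{\kappa's}+C.$$
Compactness and (6) give $|v_0|^2\le(\kappa/\kappa')(K+O)^2+C\varepsilon$.

Thus, for large $C_1$ and small $\varepsilon$, we have $|v_0|\le K+O-4\delta$ in every dimension, with a fixed $\delta>0$.

**Step 2 — The shallow part.** Let $v$ have zero initial and Neumann data and solve
$$\mathcal P_Ov+\gamma_Te_Tv=P_h\mathcal R_O-\gamma_TOe_T-(\gamma_TT+\gamma_{vas})e_O.$$
The function $v-v_0$ solves a linear equation with bounded coefficients and source, so it is bounded. Since $t^{-d/4}$ is integrable, Duhamel's formula and (3) give
$$\sup|v-v_0|\le C\theta(1+\sup|v|).$$
For small $\theta$ this implies $|v-v_0|\le\delta$. Hence $z=e_O-v$ satisfies (4).

**Step 3 — The part of small energy.** The function $z$ has the initial and Neumann data of $e_O$, and
$$\mathcal P_Oz+\gamma_Te_Tz=(1-P_h)\mathcal R_O.$$
The spectral theorem gives $\|(1-P_h)\phi\|_2\le C\sqrt h\,\|\nabla\phi\|_2$. Together with $H^1\subset L^4$ and the trace inequality, this yields
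$$\Big|\int_\Omega(\partial_tz\,\phi+D_O\nabla z\cdot\nabla\phi)\Big|\le C\big(\sqrt h\|\mathcal R_O\|_2+\theta\|z\|_{H^1}+\|\partial_n\hat O\|_{L^2(\partial\Omega)}\big)\|\phi\|_{H^1}.$$
Take $\phi=z$, absorb the term containing $\theta$, and apply Grönwall's lemma. Then take general $\phi$ to estimate $\partial_tz$. The terms of (5) involving $z$ are at most $C(\varepsilon/\lambda+h\varepsilon)\le C\Psi$.

Finally, let $z_I$ solve $\mathcal P_Iz_I=(1-P_h)\mathcal R_I$ with the initial and Neumann data of $e_I$. The same energy estimate applies. The difference $e_I-z_I$ has zero data and source $P_h\mathcal R_I+\beta_Te_T-\delta_Ie_I$. By (3) and the analogue of (6), it is bounded by a constant. ∎

### 3.2. Error Controlled by Residuals and Amplitude

**Theorem 3.1 (Upper bounds).** *Let $0<\kappa<\kappa_*$. There are $c_0,C>0$ with the following property. Suppose that $\lambda\ge1$, $M\ge1+\sup_QB$ and $\varepsilon+M\Psi_\kappa\le c_0$. Then every $\hat{\mathbf U}\in\mathcal X$ with $\mathcal E_\lambda(\hat{\mathbf U})\le\varepsilon$ and $|\hat B|\le M$ satisfies*
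$$\sup_t\|\mathbf e(t)\|_2\le C\big(\sqrt\varepsilon+M\sqrt{\Psi_\kappa}\big),\qquad \sup_t\big(X(t)+\|e_B(t)\|_1\big)\le C\big(\sqrt\varepsilon+M\Psi_\kappa\big).$$

*Proof.* For small $c_0$ we have $X(0)\le2\sqrt\varepsilon<\theta$. Let $[0,t_1]$ be the largest interval on which $X\le\theta$. We work on this interval.

**Step 1 — Removing the pole.** Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$. Where $\chi(z)\neq0$, (4) gives $K+\hat O\ge\delta$. Write
$$F_B(\hat{\mathbf U})-F_B(\mathbf U)=(V(\hat O)-\delta_B-\beta_I\hat I)e_B+(V(\hat O)-V(O)-\beta_Ie_I)B.$$
On that set we obtain
$$|F_B(\hat{\mathbf U})-F_B(\mathbf U)|\le C\big((1+|z_I|)|e_B|+|e_O|+|e_I|\big). \tag{7}$$

**Step 2 — Two weighted functionals.** We treat $q=1,2$ together. Put
$$j(s)=\sqrt{s^2+\varepsilon}+s^2/M\quad(q=1),\qquad j(s)=s^2\quad(q=2).$$
We have $|e_B|\le2M$, and for $|s|\le2M$,
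$$|s|^q\le j\le C(|s|^q+\varepsilon^{q/2})\le CM^q,\qquad |j'|\le C|s|^{q-1},\qquad (j')^2\le CM^qj''.$$
The quadratic term for $q=1$ is included to secure the last inequality.

Below, $\chi$ is evaluated at $z$ and $j$ at $e_B$. Set
$$Y=\int_\Omega\chi^2j,\qquad \mathcal D=\int_\Omega\chi^2j''|\nabla e_B|^2.$$
Integration by parts gives
$$\begin{aligned}Y'+D_B\mathcal D={}&\int_\Omega\partial_tz\,(\chi^2)'j-D_B\int_\Omega(\chi^2)'j'\,\nabla z\cdot\nabla e_B+D_B\int_{\partial\Omega}\chi^2j'\,\partial_n\hat B\\&+\int_\Omega\chi^2j'\big(\mathcal R_B+F_B(\hat{\mathbf U})-F_B(\mathbf U)\big).\end{aligned}$$

**Step 3 — Bounding the right-hand side.** Since $|(\chi^2)'(z)|\le C\min\{\chi(z),|z|\}$,
$$\|(\chi^2)'j'\nabla e_B\|_2\le CM^{q/2}\mathcal D^{1/2},\qquad\|(\chi^2)'j\|_{H^1}\le CM^q\|z\|_{H^1}+CM^{q/2}\mathcal D^{1/2}.$$
The first two terms are therefore at most
$$\tfrac12D_B\mathcal D+CM^q\big(\|z\|_{H^1}^2+\|\partial_tz\|_{(H^1)'}^2\big).$$

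For $q=1$, the boundary term is at most $C\|\partial_n\hat B\|_{L^2(\partial\Omega)}$. For $q=2$, the trace inequality applied to $\chi^2e_B$ bounds it by
$$C\|\partial_n\hat B\|_{L^2(\partial\Omega)}\big(\|e_B\|_2+M\|\nabla z\|_2+\mathcal D^{1/2}\big).$$
Young's inequality absorbs $\mathcal D^{1/2}$.

By (7), (5) and $|z_I|\le1+z_I^2$, the last term is at most
$$C\big(\|e_B\|_q^q+X^q+\|\mathcal R_B\|_2^q+M^q\Psi\big).$$

Moreover $Y(0)\le C\varepsilon^{q/2}$, and Chebyshev's inequality gives
$$\|e_B\|_q^q\le Y+(2M)^q\,|\{|z|>\delta\}|\le Y+CM^q\Psi.$$
Integrating in time and using (5) and Grönwall's lemma, we obtain
$$\|e_B(t)\|_q^q\le C\Big(\varepsilon^{q/2}+M^q\Psi+\int_0^tX^q\,ds\Big),\qquad q=1,2. \tag{8}$$

**Step 4 — The other species.** The equation for $e_S$ is linear. Treat its residual and data by the energy estimate, and its source $\beta_Be_B$ by the $L^1\to L^2$ bound in (3). This gives
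$$\|e_S(t)\|_2\le C\sqrt\varepsilon+C\sup_{s\le t}\|e_B(s)\|_1.$$

For $w=(e_T,e_O,e_I)$, the reaction differences are bounded by $C(|w|+|e_S|)(1+|w|)$. When we test with $w$, the cubic terms are at most $CX\|w\|_4^2\le C\theta\|w\|_{H^1}^2$. They are absorbed if $\theta$ was chosen small enough. Hence
$$\|w(t)\|_2\le C\sqrt\varepsilon+C\sup_{s\le t}\|e_S(s)\|_2.$$

**Step 5 — Continuation.** Step 4 and (8) with $q=1$ give
$$X(t)\le C\Big(\sqrt\varepsilon+M\Psi+\int_0^tX\,ds\Big).$$
Thus $X\le C(\sqrt\varepsilon+M\Psi)\le\theta/2$ when $c_0$ is small. Continuity forces $t_1=\tau$. Both assertions now follow from (8), since $\Psi\le1$. ∎

## 4. Lower Bounds

### 4.1. Construction of Oxygen Wells

Fix $(t_0,x_0)\in[0,\tau)\times\overline\Omega$. For small $r>0$, put
$$J=[t_0,t_0+r^4],\qquad\Omega_r=\{x\in\Omega:|x-x_0|<r\}.$$

**Definition 4.1.** A *well* at $(t_0,x_0)$ is a family of continuous functions $\psi=\psi_r\in H^{2,1}$ such that:

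- $0\le\psi\le1$, $\partial_n\psi=0$, and $\psi=1$ on $J\times\Omega_r$;
- outside the *core* $J\times\Omega_{2r}$ we have $\psi/(1-\psi)\le\ell_r(t)$, where $\ell_r\ge0$ and $\int_0^\tau\ell_r\,dt\to0$ as $r\to0$.

**Lemma 4.1 (Cost of a well).**

*(a) If $t_0=0$ and $x_0\in\Omega$, there is a well with*
$$\|\psi(0)\|_2^2+\|\mathcal P_O\psi\|_Q^2+\|\nabla\psi\|_Q^2+\|\psi\|_Q^2\le Cr^d.$$

*(b) If $t_0>0$ and $d\in\{2,3\}$, there is a well supported in any prescribed neighborhood of $(t_0,x_0)$ with $\psi\to0$ in $H^{2,1}$. For $d=3$ it satisfies $\|\psi\|_{H^{2,1}}^2\le Cr$. For $d=2$ it satisfies*
$$\|\mathcal P_O\psi\|_Q^2=\frac{8\pi D_O+o(1)}{\nu(x_0)\ln r^{-2}},\qquad\|\psi\|_Q+\|\nabla\psi\|_Q\le\frac C{\ln r^{-2}}.$$

*Proof.* Let $\psi_0:\Omega\to[0,1]$ be a rescaled smooth radial cutoff, equal to $1$ on $\Omega_r$ and to $0$ outside $\Omega_{2r}$. Functions radial about $x_0$ with small support satisfy the Neumann condition, even if $x_0\in\partial\Omega$. Put
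$$p(t)=\min\{1,(\operatorname{dist}(t,J)/r^2)^{3/4}\}.$$
The exponent is chosen so that
$$\int|p'|^2dt\le Cr^{-2},\qquad\int_{\{0<p<1\}}\frac{dt}{p}\le8r^2. \tag{9}$$

**Step 1 — Wells at the initial time.** Take
$$\psi=(1-rp(t))\,P_{(t-r^4)_+}\psi_0.$$
Then $\mathcal P_O\psi$ equals $-D_O\Delta\psi_0$ on $J$ and $-rp'P_{t-r^4}\psi_0$ afterwards. The norm bounds follow from (9) and the energy inequality for $P_t$.

Set $\ell_r=0$ on $J$. For $0<t-r^4<r^2$, take $\ell_r=1/(rp)$, whose integral is $O(r)$.

The lower bound in (3) gives $P_{r^2}(1-\psi_0)\ge c$. Hence, for $s=t-r^4\ge r^2$,
$$P_s\psi_0\le\min\{1-c,Cr^ds^{-d/2}\}.$$
For these times we may take $\ell_r=C\min\{1,r^ds^{-d/2}\}$, whose integral tends to zero.

**Step 2 — Wells for $d=3$.** Let $\phi=(1-p)\psi_0$. In any dimension, $\|\phi\|_{H^{2,1}}^2\le Cr^{d-2}$. For $d=3$, take $\psi=\phi$ and $\ell_r=p^{-1}\mathbf 1_{\{0<p<1\}}$.

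**Step 3 — Wells for $d=2$.** Fix a smooth cutoff $\zeta(t,x)\in[0,1]$ that is radial in $x-x_0$, has small support, and equals $1$ near $(t_0,x_0)$. Set
$$Z_0=\int_{r^2}^1\Gamma(|t-t_0|+s,x-x_0)\,ds,\qquad Z=\zeta Z_0,\qquad\Lambda=\max Z=\frac{\ln r^{-2}}{4\pi D_O}.$$
Direct integration gives
$$Z_0\le\frac{\ln(1+|t-t_0|^{-1})}{4\pi D_O},\qquad|\nabla Z_0|\le C(|t-t_0|+|x-x_0|^2+r^2)^{-1/2}. \tag{10}$$
In particular, $Z_0$ and $\nabla Z_0$ are bounded in $L^2(Q)$.

Write $\Gamma_r=\Gamma(|t-t_0|+r^2,x-x_0)$. Then
$$D_O\Delta Z_0=\Gamma_1-\Gamma_r,\qquad\partial_tZ_0=\operatorname{sgn}(t-t_0)(\Gamma_1-\Gamma_r).$$
Thus $\mathcal P_OZ=2\zeta\Gamma_r\mathbf 1_{\{t<t_0\}}$, up to a term bounded in $L^2(Q)$.

We have $\int_{\mathbb R^2}\Gamma(s,x)^2dx=(8\pi D_Os)^{-1}$, and $\Omega$ occupies the fraction $1/\nu(x_0)$ of a small disk about $x_0$. It follows that
$$\|\mathcal P_OZ\|_Q=\sqrt{2\Lambda/\nu(x_0)}+O(1),\qquad\|Z\|_{H^{2,1}}=O(\sqrt\Lambda).$$
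The second estimate uses the $H^2$ estimate for the Neumann Laplacian on a square.

Define
$$u=1-\frac Z{\Lambda+1},\qquad\psi=\frac Z{\Lambda+1}+\phi u.$$
On the support of $\phi$, the derivative bounds above and $Z(t_0,x_0)=\Lambda$ give
$$|u|+r|\nabla u|+r^2(|\partial_tu|+|\Delta u|)\le C/\Lambda.$$
Hence $\|\phi u\|_{H^{2,1}}\le C/\Lambda$, and the asserted norm estimates follow.

It remains to find $\ell_r$. We have $1-\psi=(1-\phi)u$ and $u\ge1/(\Lambda+1)$. For $|t-t_0|\le r$, take $\ell_r=\Lambda+1$ on $J$ and $\ell_r=(\Lambda+1)/p$ elsewhere. By (9), its integral is $O(\Lambda r)$.

For $|t-t_0|>r$, we have $\phi=0$, and (10) gives $Z\le3\Lambda/4$. There we take $\ell_r=C\Lambda^{-1}\ln(1+|t-t_0|^{-1})$. Its integral also tends to zero. ∎

### 4.2. Bacterial Growth in a Well

Given a well, a bounded background $\check O\ge0$ and a number $A\ge1$, define
$$\eta=\frac{\rho_BKr^4}A,\qquad\hat O=\check O-\psi(\check O+K-\eta),\qquad W=V(\hat O)-V(\check O). \tag{11}$$
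For small $r$ we have $\eta\le K$, so
$$K+\hat O=(1-\psi)(K+\check O)+\psi\eta\ge\eta>0.$$
Consequently
$$0\le W\le Ar^{-4},\qquad(1-\psi)W\le\rho_B\psi,\qquad W\ge Ar^{-4}-\rho_B\ \text{ on }J\times\Omega_r. \tag{12}$$

**Lemma 4.2 (Amplification).** *Let $b\ge0$ solve $\mathcal P_Bb=(a+W)b+f$ with zero Neumann data on a time interval $[s_0,s_1]\supset J$. Suppose that $f\ge0$ and*
$$\sup|a|+\|b(s_0)\|_\infty+\int\|f\|_\infty\,dt\le C_0.$$
*Put $m=e^Ar^d$. Then, with constants independent of $A$ and of small $r$,*
$$b\le Ce^A,\qquad\sup_t\|b\|_1+\iint Wb\le C(1+m),\qquad\iint_{\text{outside the core}}Wb\le C(1+m)\int\ell_r.$$
*If also $b(t_0)\ge1/C_0$ on $\Omega_r$, then*
$$b(t_0+r^4)\ge ce^A\ \text{ on }\Omega_{r/2},\qquad\iint_{J\times\Omega}Wb\ge cm.$$

*Proof.* Outside the core, $W\le\rho_B\ell_r$. The maximum principle therefore gives $b\le Ce^A$ everywhere and $b\le Ce^{A(t-t_0)/r^4}$ on $J$. Hence the integral of $Wb$ over the core is at most $Cm$. Integrating the equation over $\Omega$ and applying Grönwall's lemma gives the other upper bounds.

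Let $\phi_1$ be the first Dirichlet eigenfunction of the unit ball, with maximum $1$. By (12), the function
$$C_0^{-1}\exp\big((Ar^{-4}-Cr^{-2})(t-t_0)\big)\,\phi_1\big((x-x_0)/r\big)$$
is a subsolution on $J\times\Omega_r$. Being radial, it has zero normal derivative on $\partial\Omega$. Thus $b\ge ce^{A(t-t_0)/r^4}$ on $J\times\Omega_{r/2}$. Both lower bounds follow. ∎

### 4.3. Sharpness Result

**Theorem 4.1 (Lower bounds).** *Let $\kappa>\kappa_*$. There are $c,\varepsilon_0,M_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $M\ge M_0$ and $\lambda\ge1$,*
$$\omega\ge c\big(\sqrt\varepsilon+M\sqrt{\Psi_\kappa}\big),\qquad\omega_T\ge c\big(\sqrt\varepsilon+\min\{1,M\Psi_\kappa\}\big).$$

*Proof.* By Lemma 2.1, it suffices to find examples in $\mathcal X$ with loss below $\varepsilon$, $\sup|\hat B|<M$ and $\inf\hat O>-K$.

Replacing $T$ by $T+c\sqrt\varepsilon\,t$, with $c$ small, gives $\omega\ge\omega_T\ge c\tau|\Omega|^{1/2}\sqrt\varepsilon$. We turn to the terms containing $\Psi=\Psi_\kappa$.

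**Step 1 — A modified system.** Fix a well and $A\ge1$. Let $(\hat T,\hat B,\check O,\hat I,\hat S)$ solve (2) with the original data, but with $V(\check O)$ replaced by $V(\hat O)$, where $\hat O$ is given by (11).

The modified nonlinearity is locally Lipschitz on the nonnegative orthant and preserves it. The maximum principle bounds $\hat T$, $\check O$ and $\hat I$ independently of $r$ and $A$. The equations for $\hat B$ and $\hat S$ are then linear with bounded coefficients, so the solution exists on $[0,\tau]$. By (R), $\nabla\check O$ and a Hölder norm of $\check O$ are bounded independently of $r$ and $A$.

Take $\hat{\mathbf U}=(\hat T,\hat B,\hat O,\hat I,\hat S)\in\mathcal X$. It satisfies the boundary condition, and its initial error is at most $C\psi(0)$. Its only nonzero residual is
$$\mathcal R_O=-(\mathcal P_O+\gamma_T\hat T+\gamma_{vas})\big[\psi(\check O+K-\eta)\big].$$
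Therefore
$$|\mathcal R_O|\le(K+\check O)|\mathcal P_O\psi|+C(\psi+|\nabla\psi|). \tag{13}$$

**Step 2 — Choice of the well.** A well from Lemma 4.1(a), placed where $B_0(x_0)>0$, gives loss at most $C\lambda r^d$. We may take $r^d=c\varepsilon/\lambda$.

For $d=3$, a well from Lemma 4.1(b) gives loss at most $Cr$. We may take $r=c\varepsilon$.

For $d=2$, choose $0<t_0<\tau$, $x_0\in\overline\Omega$ and $\kappa'$ such that
$$8\pi D_O(K+O(t_0,x_0))^2/\nu(x_0)<\kappa'<\kappa.$$
We have $\check O=O$ until $\psi$ becomes nonzero, and the functions $\check O$ are equicontinuous. If the support of the well is small enough, then $8\pi D_O(K+\check O)^2/\nu(x_0)\le\kappa'$ on it, for all $r$ and $A$. By (13), the loss is at most $(\kappa'+o(1))/\ln r^{-2}$. We may take $r^2=e^{-\kappa/\varepsilon}$.

Choosing the largest available radius, we obtain loss below $\varepsilon$ and $r^d\ge c\Psi$, for every $A\ge1$.

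**Step 3 — The bacterial error.** Apply Lemma 4.2 to $\hat B$, with $f=0$ and $a=V(\check O)-\delta_B-\beta_I\hat I$. Its positivity hypothesis holds because $\hat B\ge e^{-Ct}P_tB_0$.

Choose $e^A=c_1M$, with $c_1$ so small that $\hat B\le M/2$. For $M\ge M_0$ we have $A\ge1$, and $\hat B-B\ge cM$ on $\Omega_{r/2}$ at time $t_0+r^4$. Hence
$$\omega\ge cMr^{d/2}\ge cM\sqrt\Psi.$$

**Step 4 — The tumor error.** Now choose $e^A=\min\{c_1M,r^{-d}\}$. Then $c\min\{1,M\Psi\}\le m\le1$. Put $E=\sup_t\|e_T\|_2$ and $a_0=V(O)-\delta_B-\beta_II$.

The linear equations for $\check O-O$ and $\hat I-I$ give $\sup_t\|a-a_0\|_2\le CE$. Moreover,
$$(\mathcal P_B-a)e_B=W\hat B+(a-a_0)B.$$
Split $e_B=b_1+b_2$ according to these two sources, with zero data. Split $e_S=S_1+S_2$ accordingly. Then $b_1,S_1\ge0$ and $\sup_t\|S_2\|_2\le CE$.

Lemma 4.2 gives $\int_\Omega b_1\ge cm$ after time $t_0+r^4$. Consequently $\int_\Omega S_1\ge cm$ for $t\ge(t_0+\tau)/2$. At these times $T\ge e^{-Ct}P_tT_0\ge c$. Thus
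$$\iint_QTe_S\ge cm-CE.$$

On the other hand,
$$\mathcal P_Te_T=\big(\rho_T-\delta_T-\rho_T(\hat T+T)/c_T-\alpha_S\hat S\big)e_T-\alpha_STe_S.$$
Since $\sup_t\|\hat B\|_1\le C$, (3) gives $\sup_t\|\hat S\|_2\le C$. Integrating this equation over $Q$ yields $\iint_QTe_S\le CE$. Hence $E\ge cm$. ∎

Theorems 3.1 and 4.1 determine how fast the amplitude may grow as the loss decreases.

**Corollary 4.1 (Critical amplitudes).** *Let $\varepsilon\to0$ and $M=M(\varepsilon)\to\infty$.*

*(i) For fixed $\lambda$, we have $\omega\to0$ if and only if $M^2\varepsilon\to0$, and $\omega_T\to0$ if and only if $M\varepsilon\to0$.*

*(ii) Weights $\lambda(\varepsilon)\ge1$ for which $\omega_T\to0$ exist:*

- *always, when $d=1$;*
- *if $\limsup\varepsilon\ln M<\kappa_*$, and only if $\limsup\varepsilon\ln M\le\kappa_*$, when $d=2$;*
- *if and only if $M\varepsilon^3\to0$, when $d=3$.*

*Proof.* For fixed $\lambda$, $\Psi_\kappa$ has order $\varepsilon$, which gives (i). In (ii), use Theorem 3.1 with $\lambda=M$ for sufficiency and Theorem 4.1 for necessity, taking $\kappa$ close to $\kappa_*$. ∎

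## 5. False Solutions with Vanishing Loss

### 5.1. Arbitrary Bacterial Densities

Given $0\le\tilde B\in L^\infty(Q)$, solve successively the equations for $S$, $T$, $O$ and $I$ in (2), with $B=\tilde B$ and the original data. Call the solutions $\tilde S,\tilde T,\tilde O,\tilde I$. They are bounded and nonnegative, and (R) applies to them. No equation or initial condition is imposed on $\tilde B$.

**Theorem 5.1.** *Let $d\in\{2,3\}$. For every such $\tilde B$ and every sequence $\lambda_k\ge1$, there are networks with $\mathcal E_{\lambda_k}(\hat{\mathbf U}_k)\to0$ and*
$$\hat B_k\to\tilde B\ \text{in }L^{3/2}(Q),\qquad\hat S_k\to\tilde S\ \text{in }L^2(Q),\qquad(\hat T_k,\hat O_k,\hat I_k)\to(\tilde T,\tilde O,\tilde I)\ \text{in }H^{2,1}.$$

*Proof.* **Step 1 — Reduction to point doses.** Put $a=V(\tilde O)-\delta_B-\beta_I\tilde I$. Let $b^0$ solve the Neumann problem $(\mathcal P_B-a)b^0=0$ with initial datum $B_0$.

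For $g\in L^3(Q)$, let $w_g$ solve the backward Neumann problem
$$(-\partial_t-D_B\Delta-a)w_g=g,\qquad w_g(\tau)=0.$$
Parabolic $L^3$ regularity bounds $w_g$ in $W^{2,1}_3(Q)$. This space embeds compactly in $C(\overline Q)$ because $3>(d+2)/2$ [16].

Let $\mathcal K$ be the adjoint of $g\mapsto w_g$. It extends the solution operator of $\mathcal P_B-a$, with zero data, to finite measures. It maps weak-* convergent sequences of measures to norm convergent sequences in $L^{3/2}(Q)$.

If $g$ annihilates every $\mathcal K\delta_{(t,x)}$ with $(t,x)\in Q$, then $w_g=0$, so $g=0$. By Hahn–Banach, $\tilde B$ can be approximated in $L^{3/2}(Q)$ by functions
$$b^0+\mathcal K\sum_{i=1}^Nm_i\delta_{(t_i,x_i)},\qquad m_i\in\mathbb R,\quad(t_i,x_i)\in Q. \tag{14}$$
After a small perturbation, we may assume $t_1<\dots<t_N$.

**Step 2 — Creating doses of either sign.** Choose $\sigma>0$ so that the intervals $[t_i-2\sigma,t_i+2\sigma]$ are disjoint and lie in $(0,\tau)$. By Lemma 4.1(b), place a well at each $(t_i,x_i)$, supported in the window $|t-t_i|<\sigma$. Use their sum in (11), with $\check O=\tilde O$ and $e^A=r^{-d}$.

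Define the small forcings
$$f_i=\frac{\mathbf 1_{\{r^2<t_i-t<r,\ |x-x_i|^2<t_i-t\}}}{(t_i-t)\ln(1/r)}.$$
Then $\int\|f_i\|_\infty dt=1$. Since $d\ge2$, we also have $\|f_i\|_Q^2\le C/\ln(1/r)$. Let $\hat B$ solve the Neumann problem
$$\mathcal P_B\hat B=(a+W)\hat B+\sum_i\xi_if_i,\qquad\hat B(0)=B_0.$$

We choose the real numbers $\xi_i$ successively. In this step, constants may depend on $\tilde B$ and on (14), but not on $r$. Suppose that $\|\hat B(t_i-\sigma)\|_\infty\le C$, which is true for $i=1$. On the $i$th window write $\hat B=b'+\xi_ib''$, where $b''$ has source $f_i$ and zero initial datum. By (3),
$$b''(t_i,x)\ge c\iint\Gamma(t_i-t,x-y)f_i(t,y)\,dy\,dt\ge c\qquad\text{for }|x-x_i|<r.$$

Apply Lemma 4.2 to $b''$, and to the unforced solution starting from $|\hat B(t_i-\sigma)|$, which dominates $|b'|$. On this window,
$$\iint W|b'|\le C,\qquad c\le\iint Wb''\le C.$$
Hence some $\xi_i$ with $|\xi_i|\le C$ gives $\iint W\hat B=m_i$ on the window.

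The lemma also gives $\|\hat B(t_i+\sigma)\|_1\le C$. Since $W=0$ between the windows, (3) restores the $L^\infty$ bound at the next one. This completes the induction.

By Lemma 4.2, the mass of $W|\hat B|$ is bounded, and its part outside the cores tends to zero. Therefore
$$W\hat B+\sum_i\xi_if_i\ \overset{*}{\rightharpoonup}\ \sum_im_i\delta_{(t_i,x_i)}\qquad(r\to0).$$
Thus $\hat B$ converges to (14) in $L^{3/2}(Q)$.

**Step 3 — The loss.** Let $\hat S$ solve the signal equation with source $\beta_B\hat B$ and the original data. By (3) and Young's convolution inequality,
$$\|\hat S-\tilde S\|_Q\le C\|\hat B-\tilde B\|_{L^{3/2}(Q)}.$$

The function $(\tilde T,\hat B,\hat O,\tilde I,\hat S)\in\mathcal X$ satisfies the initial and boundary conditions exactly. Four of its residuals are
$$\mathcal R_T=\alpha_S(\hat S-\tilde S)\tilde T,\qquad\mathcal R_B=\sum_i\xi_if_i,\qquad\mathcal R_I=\mathcal R_S=0.$$
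By Lemma 4.1(b), $\hat O\to\tilde O$ in $H^{2,1}$, so $\|\mathcal R_O\|_Q\to0$ as well.

For each $k$, first choose (14) close to $\tilde B$, then choose $r$ small, and finally apply Lemma 2.1. ∎

**Remark 5.1 (False cure).** For constant $\tilde B$ we have $\tilde S\ge\beta_B\tilde B(1-e^{-\delta_St})/\delta_S$, and hence $\tilde T(\tau)\le Ce^{-c\tilde B}$. Networks with arbitrarily small loss can therefore predict an arbitrarily small final tumor mass, although the true mass is a fixed positive number. The choice $\tilde B=0$ reproduces the course of the disease without bacteria.

Independent validation points do not reveal this through the loss. An unbiased Monte Carlo estimate of $\mathcal E_\lambda$ has the same small expectation, however many points it uses.

### 5.2. Failure of the Gradient Estimate

**Proposition 5.1.** *Let $d\in\{2,3\}$ and $\lambda\ge1$. There are networks with all five outputs uniformly bounded on $Q$ such that*
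$$\mathcal E_\lambda(\hat{\mathbf U}_k)\to0,\qquad\|\nabla(\hat B_k-B)\|_Q\to\infty.$$

*Proof.* Take a well from Lemma 4.1(b) with compact support in $Q$, and fix a small $r$. With $y=4(x-x_0)/r$, define
$$\phi_k=\frac{\operatorname{Re}(2y_1+2iy_2)^k}{(1+|y|^2)^{k+d/2-1}},\qquad\eta_k=\frac{\rho_BKr^2(1+|y|^2)^2}{16D_B(2k+d)(2k+d-2)}.$$
The $\phi_k$ are the classical stereographic images of spherical harmonics. The numerator is harmonic and homogeneous of degree $k$, and differentiation gives
$$-D_B\Delta\phi_k=(\rho_BK/\eta_k)\,\phi_k. \tag{15}$$
We have $|\phi_k|\le(2|y|/(1+|y|^2))^k\le1$. As $k\to\infty$, $\phi_k\to0$ in $L^2$, $\nabla\phi_k\to0$ uniformly on $2\le|y|\le4$, and $\eta_k\to0$ in $C^2(\overline\Omega)$.

Let $\zeta=\zeta_1(t)\zeta_2(y)$ be a product of smooth cutoffs with values in $[0,1]$. Here $\zeta_1\not\equiv0$ is supported in $J$, while $\zeta_2$ is supported in $|y|<4$ and equals $1$ on $|y|\le2$. Keep $T$, $I$ and $S$ unchanged, and set
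$$\hat O=O-\psi(O+K-\eta_k),\qquad\hat B=(1-\psi)B+\zeta\phi_k.$$
For large $k$, we have $\inf\hat O>-K$, and all components are bounded independently of $r$ and $k$.

The residual $\mathcal R_B$ is linear in $\hat B$. On the support of $\zeta$ we have $V(\hat O)=\rho_BK/\eta_k$. By (15), the contribution of $\zeta\phi_k$ is
$$\big(\mathcal P_B\zeta+(\delta_B+\beta_II)\zeta\big)\phi_k-2D_B\nabla\zeta\cdot\nabla\phi_k,$$
which tends to zero in $L^2(Q)$. The contribution of $(1-\psi)B$ is
$$-B\,\mathcal P_B\psi+2D_B\nabla\psi\cdot\nabla B-(1-\psi)(V(\hat O)-V(O))B.$$
As in (12), its last term is bounded by $C\psi$.

Also $\|\mathcal R_O\|_Q\le C\|\psi\|_{H^{2,1}}$ for large $k$, $\mathcal R_S=\beta_B(\psi B-\zeta\phi_k)$, and $\mathcal R_T=\mathcal R_I=0$. The initial and boundary conditions hold exactly. Thus
$$\limsup_{k\to\infty}\mathcal E_\lambda\le C\|\psi\|_{H^{2,1}}^2.$$

Let $\alpha$ be the polar angle in the $(y_1,y_2)$-plane. Within distance $k^{-1/2}$ of the unit circle of that plane, $\phi_k=g_k\cos k\alpha$, where $g_k\ge c$ does not depend on $\alpha$. The angular derivative gives
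$$\|\nabla(\zeta\phi_k)\|_Q^2\ge c(r)\,k^{2-(d-1)/2}\to\infty.$$
Choose $r$ small, then $k$ large, and apply Lemma 2.1. ∎

**Remark 5.2 (Repair of the loss).** Replace $V(\hat O)$ by $V(\max\{\hat O,0\})$ in the residual. The exact solution is unchanged, and the reaction differences are now bounded by $C(|\mathbf e|+|\mathbf e|^2)$. The energy and continuation arguments in Steps 4–5 of Theorem 3.1 then apply to all five components together. They give (1) for all sufficiently small losses, with no amplitude bound.

## 6. Conclusion

On a cube, and for large $M$ and small $\varepsilon+M\Psi$, we have determined the worst error compatible with a given PINN loss and bacterial amplitude for the model of [5]. In dimension two the remaining uncertainty is the $o(1)$ in the exponent. For bounded networks with small loss, the $L^\infty(0,\tau;L^2)$ part of (1) survives the pole. In dimensions two and three the gradient part fails, and without an amplitude bound the limiting bacterial density can be prescribed freely. Truncating the oxygen inside the growth rate removes these effects.

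Our examples have unrestricted width, and we do not estimate how wide they must be. They do not show that an exact minimizer at a given width is inaccurate, or that the network trained in [5] approaches the pole. Whether gradient-based training can enter an oxygen well remains open, as do the sharp bounds when the pole also appears in the oxygen consumption term.
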